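# Sharp Bias Thresholds and Error Floors for Parallel Momentum Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient estimates in distributed learning are often biased, with an error that grows with the gradient. We determine how much error of the form $\mathbf E\|\eta\|^2\le B\,\mathbf E\|\nabla f\|^2+C$ the momentum method tolerates. For every momentum weight and every step-size up to $1/L$, we give in closed form a threshold $B_\star$, which is exact on both smooth non-convex and $\mu$-PL problems. Below the threshold, the worst-case floor of the squared gradient norm is exactly $C/(B_\star-B)$. On $\mu$-PL problems, we find the exact floor of the last iterate under a damping condition, and its order for all step-sizes up to $1/(2L)$. For step-sizes between $1/L$ and $4/L$, we obtain the exact asymptotics of the threshold under heavy momentum. The earlier theorem for this model required $B\le1/2$ and had no matching lower bounds.

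## I. Introduction

Large learning models are trained by many workers, each holding part of the data. With $n$ workers and local losses $f_i$, the task is

$$\underset{x\in\mathbb R^d}{\text{minimize}}\quad f(x):=\frac1n\sum_{i=1}^nf_i(x).\tag{1}$$

In the parallel momentum method, worker $i$ sends an estimate $\tilde\nabla f_i(x^k)$ to a server. Let $\eta^k=\frac1n\sum_i\tilde\nabla f_i(x^k)-\nabla f(x^k)$ be the error of the average. Given a step-size $\gamma>0$ and a weight $\beta\in(0,1]$, the server computes

$$v^k=(1-\beta)v^{k-1}+\beta\big(\nabla f(x^k)+\eta^k\big),\qquad x^{k+1}=x^k-\gamma v^k.\tag{2}$$

The choice $\beta=1$ is stochastic gradient descent (SGD), and small $\beta$ means heavy momentum.

Compression, clipping and nested sampling all make $\eta^k$ biased. Beikmohammadi, Khirirat and Magnússon [1] treat these cases together by assuming only that $\mathbf E\|\eta^k\|^2\le B\,\mathbf E\|\nabla f(x^k)\|^2+C$. Their main theorem gives convergence up to a residual error, or *floor*, on $L$-smooth non-convex and Polyak-Łojasiewicz (PL) problems. It needs $\gamma=\mathcal O(\beta/L)$ and a restriction that implies $B\le1/2$.

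SGD, in contrast, tolerates every $B<1$ [2]. This leaves open whether momentum really costs robustness on these problem classes, and if so, how much.

### A. Contributions

For all $\beta\in(0,1]$ and $\gamma\le1/L$, we prove that the worst-case floor of (2) is finite if and only if $B<B_\star$, where

$$B_\star=\begin{cases}1,&\gamma L\le\dfrac{\beta}{2-\beta},\\[3mm]1-\dfrac{\big(2-\beta-\beta/(\gamma L)\big)^2}{4(1-\beta)},&\dfrac{\beta}{2-\beta}<\gamma L\le1.\end{cases}\tag{3}$$

Thus momentum costs no robustness up to an explicit step-size. Beyond it, the threshold falls, reaching $\beta$ at $\gamma=1/L$. On non-convex problems, the floor is exactly $C/(B_\star-B)$.

On $\mu$-PL problems, the last iterate converges linearly up to a floor for every $B<B_\star$. Under a damping condition this floor is exactly $C/(2\mu(1-B))$. For all $\gamma\le1/(2L)$ it equals, up to absolute constants,

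$$C\left(\frac1{\mu B_\star}+\frac1{\mu(1-B)}+\frac1{L(B_\star-B)}\right).$$

Finally, for fixed $\gamma L\in(1,4)$ and $\beta\to0$, the threshold is asymptotic to $\beta\sqrt{(4-\gamma L)^3/(27\gamma L)}$.

### B. Organization

Section II discusses earlier work. Section III states the upper and lower bounds, and Section IV applies them. Section V contains the proofs, and Section VI concludes.

## II. Related Works

We group earlier results by their assumptions on the gradient error.

### A. Unbiased Gradient Estimation

Method (2) is Polyak's heavy ball [3]. With exact gradients, an energy argument proves convergence on non-convex problems for $\gamma L<2$ [4], [5], and we reuse that energy. Unbiased noise is treated in [6], [7]. For PL functions, Lyapunov functions that couple gradient and velocity appear in [8], [9], and ours has this form.

On strongly convex functions, Goujaud, Taylor and Dieuleveut [10] construct cycles on roots of unity by projecting onto a polygon. We adapt their construction in Theorem 3. Exact rates for that class have since been obtained [11], [12]. Our question is different, since it concerns the effect of bias without convexity.

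### B. Biased Gradient Estimation - Specific Cases

Contractive compression is analyzed for gradient descent in [13]. Momentum combined with error feedback is analyzed in [14]. The latter changes what the workers transmit, whereas we study (2) unchanged and use only the size of the error.

### C. Biased Gradient Estimation - General Cases

For SGD, Ajalloeian and Stich [2] obtain floors of order $C/(1-B)$ and $C/(\mu(1-B))$. See [15] for weaker assumptions and [16] for oracle lower bounds under additive bias. Our new content concerns $\beta<1$.

Frequency-domain methods have been used to study relative errors on strongly convex and sector-bounded problems [17], [18]. Gürbüzbalaban [19] computes the worst-case gain of momentum methods under additive errors on quadratics. Upper bounds for strongly convex functions are given in [19], [20]. We take from this literature the idea of exciting a quadratic at its resonant frequency. Khanh, Mordukhovich and Tran [21] give sufficient conditions for the convergence of non-convex momentum schemes with relative errors.

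The closest result is [1, Theorem 1], which we compare with ours in Remark 1. We know of no earlier exact threshold or floor for (2) with $\beta<1$ on the non-convex or PL class.

## III. Sharp Convergence of Parallel Momentum Methods with Biased Gradients

We use the assumptions of [1].

**Assumption 1.** The function $f$ has $L$-Lipschitz gradient, and $f^\star=\inf f>-\infty$.

**Assumption 2.** For some $\mu\in(0,L]$ and all $x$, $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^\star)$.

The initial vectors $x^0,v^{-1}$ are arbitrary, and $x^{-1}:=x^0+\gamma v^{-1}$. The notation $a\lesssim b$ means $a\le cb$ for an absolute constant $c$. We abbreviate

$$m=1-\beta,\qquad\ell=\gamma L,\qquad g^k=\nabla f(x^k),$$

$$F_k=f(x^k)-f^\star,\qquad W_k=\frac\gamma2\|v^k\|^2,\qquad H_k=F_k+\frac m\beta W_{k-1}.$$

***Key descent lemma.*** Let $\ell\le1$. Set $\theta=0$ if $\ell\le\beta/(2-\beta)$, and $\theta=(1+m-\beta/\ell)/(2m)$ otherwise. Then $\theta\in[0,1]$ and $B_\star=1-m\theta^2$. The numbers $p=1-m\theta$ and $q=m(1-\theta)$ satisfy

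$$p-q=\beta,\qquad p\le B_\star\le p+q\le\beta/\ell,\qquad p+q=\beta/\ell\ \text{ if }\theta>0.\tag{4}$$

Here we used $p+q-B_\star=m(1-\theta)^2$. Define

$$D(y,x)=f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2-f(y)\ge0,$$

and let $D_k^+=D(x^{k+1},x^k)$ and $D_k^-=D(x^k,x^{k+1})$.

**Lemma 1.** *Consider (2) under Assumption 1 with $\ell\le1$. Let*

$$\phi^k=H_k-\frac{\gamma q}\beta\langle g^k,v^{k-1}\rangle,\qquad e^k=\frac{v^k-v^{k-1}}\beta-\theta g^k,$$

*and $S_k=m\|e^k\|^2+\frac2{\gamma\beta}(pD_k^++qD_k^-)\ge0$. Then $H_k/4\le\phi^k\le2H_k$, and*

$$\phi^{k+1}\le\phi^k+\frac\gamma2\Big(\|\eta^k\|^2-B_\star\|g^k\|^2-S_k\Big).\tag{5}$$

*Proof.* See Section V-A. ∎

In particular, $\phi^0=f(x^0)-f^\star$ when $v^{-1}=0$. The errors may be arbitrary random vectors, subject to the following bound.

**Assumption 3.** There are $B,C\ge0$ such that $\mathbf E\|\eta^k\|^2\le B\,\mathbf E\|g^k\|^2+C$ for all $k$.

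By induction, all iterates then have finite second moments. Our main result follows.

**Theorem 1.** *Consider (2) with $\beta\in(0,1]$ and $\gamma\le1/L$. Let Assumptions 1 and 3 hold with $B<B_\star$.*

1. *(Non-convex problems) For all $K\ge1$,*
$$\frac1K\sum_{k=0}^{K-1}\mathbf E\|\nabla f(x^k)\|^2\le\frac{2\phi^0}{\gamma(B_\star-B)K}+\frac C{B_\star-B}.\tag{6}$$

2. *($\mu$-PL problems, damped case) Let Assumption 2 hold, and suppose that*
$$(2-\beta)\ell+\frac{\beta\mu(1-B)}{2L}(1-\ell^2)\le\beta.\tag{7}$$
*Then $B_\star=1$, and*
$$\mathbf EF_K\le\big(1-\gamma\mu(1-B)\big)^K\Big(3F_0+\frac{\|v^{-1}\|^2}L\Big)+\frac C{2\mu(1-B)}.\tag{8}$$

3. *($\mu$-PL problems, general case) Let Assumption 2 hold. For an absolute constant $c$,*
$$\mathbf EF_K\le c\,\exp(-\gamma\Lambda K/c)\,\phi^0+\frac{cC}\Lambda\tag{9}$$
*holds with $\Lambda=\mu(B_\star-B)$. If $\gamma\le1/(2L)$, it also holds with $\Lambda=\Lambda_\star$, where*
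$$\frac1{\Lambda_\star}=\frac1{\mu B_\star}+\frac1{\mu(1-B)}+\frac1{L(B_\star-B)}.$$

*Proof.* See Section V-B. ∎

The next theorem shows that the threshold, the floors in (6) and (8), and the order $C/\Lambda_\star$ cannot be improved. All its examples use deterministic errors that satisfy Assumption 3.

**Theorem 2.** *Let $\beta\in(0,1]$, $\gamma\le1/L$ and $0<\mu\le L$.*

1. *Let $f(x)=\frac L2\|x\|^2$ on $\mathbb R^2$, which satisfies Assumptions 1 and 2.*
   - *If $B<B_\star$, there is an error rule under which $\|g^k\|^2\to C/(B_\star-B)$ from every initialization. From one initialization, equality holds for all $k$.*
   - *If $B\ge B_\star$, then even for $C=0$ there are runs on which $\|g^k\|$ equals any prescribed constant.*
   - *If $B>B_\star$, there are runs that diverge geometrically.*

2. *Let $B<B_\star$. Among functions satisfying Assumptions 1 and 2 in dimension at most three, one admits a run with $F_k=C/(2\mu(1-B))$ for all $k$, and one admits a run with $F_k\gtrsim C/\Lambda_\star$ for all $k$.*

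*Proof.* See Section V-C. ∎

For the gradient floor, no smooth non-convex function is therefore worse than a single quadratic. For the PL floor, the three terms of $1/\Lambda_\star$ come from three different examples. When $B_\star<1$, only the last term blows up as $B\uparrow B_\star$, and it does not involve $\mu$. Applying the PL inequality to (6) would miss this. Our proof applies it instead at the centers around which the iterates oscillate.

**Remark 1.** The non-convex part of [1, Theorem 1] assumes
$$(1-\beta^2/2)B\le\tfrac14,\qquad\ell\le\frac{\beta}{\beta+\sqrt{2m(2+\beta)}}.$$
These conditions imply $B\le1/2$ and $B_\star=1$. Our floor $C/(1-B)$ is then at most the floor $4(1-\beta^2/2)C$ obtained there. For $\beta=0.1$ and $B=1/4$, the admissible $\ell$ grows from about $0.049$ to about $0.389$.

The PL part of that theorem has contraction factor $1-\gamma\mu/2$ and a floor of at least $C/\mu$. Its hypotheses imply $B\le1/2$ and $\ell\le\beta/(\beta+2w)$, where $w=\sqrt{m(2+\beta)}\le\sqrt2$. On this range, (7) holds with $\mu'=\min\{\mu,L/(2(1-B))\}$ in place of $\mu$. Indeed, $(2-\beta)\ell+\beta(1-\ell^2)/4$ increases in $\ell$, and at the endpoint the required inequality reduces to $\beta(w+m)+m(6-4w)\ge0$. Since $\mu'(1-B)\ge\mu/2$, the factor and floor in (8) are at least as good throughout that range.

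***Longer steps.*** For $\ell>1$ and $s\in[0,1]$, put $\rho=4m/\beta^2$ and

$$X(s)=\sqrt{1+\rho s},\qquad Z(s)=\sqrt{\ell^2/4+(1-s)(X(s)^2-\ell)},\qquad R(s)=\frac{2(X(s)-Z(s))}\ell.$$

The second radicand equals $(\ell/2-1+s)^2+(1+\rho)s(1-s)\ge0$.

**Theorem 3.** *Let $\ell>1$ and $b=\min_{s\in[0,1]}R(s)$.*

1. *If $b>0$ and Assumptions 1 and 3 hold with $B<b^2$, then for a constant $c_{\ell,\beta}$,*
$$\frac1K\sum_{k=0}^{K-1}\mathbf E\|g^k\|^2\le\frac{c_{\ell,\beta}(LF_0+\|v^{-1}\|^2)}{(b^2-B)K}+\frac C{b^2-B}.$$

2. *Let $s=\sin^2(\pi/N)$ for an integer $N\ge2$, with $X(s)^2\le\ell/\beta$ and $R(s)>0$. Some function on $\mathbb R^2$ satisfying Assumption 1 admits an $N$-periodic run with $\|\eta^k\|=R(s)\|g^k\|\ne0$.*

3. *Fix $\ell\in(1,4)$. As $\beta\to0$, the supremum of those $B$ for which Assumptions 1 and 3 with $C=0$ force $\mathbf E\|g^k\|^2\to0$ is*
$$(1+o(1))\,\beta\sqrt{\frac{(4-\ell)^3}{27\ell}}.$$

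*Proof.* See Section V-D. ∎

## IV. Applications

### A. Compressed Momentum Methods

Suppose that worker $i$ sends $Q(g_i^k)$, where $\|Q(x)-x\|^2\le(1-\alpha)\|x\|^2$ and $\alpha\in(0,1]$. Suppose also that $\mathbf E\|g_i^k-\nabla f_i(x^k)\|^2\le\sigma^2$ and $\|\nabla f_i-\nabla f\|^2\le\delta^2$. By [1, Proposition 1], Assumption 3 holds with $B=1-\alpha/8$ and $C=(8\delta^2+6\sigma^2)/\alpha$.

This $B$ is at least $7/8$, so it never meets the hypotheses of [1, Theorem 1]. Our theorem covers it for every $\alpha$.

**Proposition 1.** *In this setting, let Assumption 1 hold and $\gamma L\le\beta/(2-\beta)$. Then*

$$\frac1K\sum_{k=0}^{K-1}\mathbf E\|\nabla f(x^k)\|^2\le\frac{16\phi^0}{\alpha\gamma K}+\frac{64\delta^2+48\sigma^2}{\alpha^2}.$$

*Proof.* Use (6) with $B_\star-B=\alpha/8$. ∎

### B. Momentum Methods with Sampling Noise

Momentum does not lower the worst-case floor in Theorem 2. It does attenuate the zero-mean part of the error, by the factor $\beta$.

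**Proposition 2.** *Let $\bar\eta^k=\mathbf E[\eta^k\mid\eta^0,\dots,\eta^{k-1}]$. Parts 1 and 2 of Theorem 1 remain true if Assumption 3 is weakened to*

$$\mathbf E\|\bar\eta^k\|^2+\beta\,\mathbf E\|\eta^k-\bar\eta^k\|^2\le B\,\mathbf E\|g^k\|^2+C.$$

*Proof.* See Section V-E. ∎

For example, conditionally independent noise of variance $\sigma^2$ at each worker adds only $\beta\sigma^2/n$ to $C$.

## V. Proofs

### A. Proof of Lemma 1

**Step 1) An identity for the error.** By (2), $\beta(g^k+\eta^k)=v^k-mv^{k-1}$. Also,

$$\|v^k-mv^{k-1}\|^2=m\|v^k-v^{k-1}\|^2+\beta\|v^k\|^2-m\beta\|v^{k-1}\|^2.$$

Expanding $\|\eta^k\|^2$ and $\|e^k\|^2$ therefore gives

$$\frac{\gamma\beta}2\big(\|\eta^k\|^2-B_\star\|g^k\|^2-m\|e^k\|^2\big)=W_k-mW_{k-1}-\gamma\langle g^k,pv^k-qv^{k-1}\rangle.\tag{10}$$

**Step 2) The descent inequality.** By definition,

$$\begin{aligned}D_k^+&=F_k-F_{k+1}-\gamma\langle g^k,v^k\rangle+\ell W_k,\\D_k^-&=F_{k+1}-F_k+\gamma\langle g^{k+1},v^k\rangle+\ell W_k.\end{aligned}\tag{11}$$

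Since $p-q=\beta$,

$$\beta(\phi^{k+1}-\phi^k)+pD_k^++qD_k^-=\big(m+\ell(p+q)\big)W_k-mW_{k-1}-\gamma\langle g^k,pv^k-qv^{k-1}\rangle.$$

By (4), the coefficient of $W_k$ is at most one. Now (10) yields (5).

**Step 3) Comparison with $H_k$.** If $m=0$, then $\phi^k=H_k$. Otherwise, $\|g^k\|^2\le2LF_k$, $q\le m$ and $2q\ell\le\beta$ give

$$|\phi^k-H_k|\le\frac{2q}\beta\sqrt{\ell F_kW_{k-1}}\le\sqrt{\frac{q^2\ell}{m\beta}}\,H_k\le\frac{H_k}{\sqrt2}.\qquad∎$$

### B. Proof of Theorem 1

#### 1) Proof of Theorem 1-1

Take expectations in (5), apply Assumption 3, sum over $0\le k<K$, and use $\phi^K\ge0$. ∎

#### 2) Proof of Theorem 1-2

Condition (7) implies $\ell\le\beta/(2-\beta)$. Hence $\theta=0$, $p=1$ and $q=m$.

**Step 1) A second-order recursion.** Combining $D_k^++mD_{k-1}^-\ge0$ with (10) and (11) gives

$$\begin{aligned}&F_{k+1}-(1+m)F_k+mF_{k-1}+(1-\ell)W_k-m(1+\ell)W_{k-1}\\&\qquad\le\frac{\gamma\beta}2\big(\|\eta^k\|^2-\|g^k\|^2-m\|e^k\|^2\big).\end{aligned}\tag{12}$$

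Let $\nu=\gamma\mu(1-B)\le\ell$ and $Y_k=\mathbf EF_k-C/(2\mu(1-B))$. By Assumptions 2 and 3, the right side has expectation at most $-\beta\nu Y_k$.

**Step 2) Factorization.** Put $\chi(z)=z^2-(1+m-\beta\nu)z+m$ and $z_0=(1-\ell)/(1+\ell)$. Then

$$(1+\ell)^2\chi(z_0)=\beta\nu(1-\ell^2)-2\ell\big(\beta-(2-\beta)\ell\big),$$

which is non-positive by (7). Moreover $\chi(1)>0$, and the roots of $\chi$ have non-negative sum and product. They therefore satisfy $0\le z_2\le z_0\le z_1<1$. From $z_2\ge z_1z_2=m$ and $(1-z_1)(1-z_2)=\beta\nu$, we get $z_1\le1-\nu$.

Define $\psi_k=Y_k-z_2Y_{k-1}+(1-\ell)\mathbf EW_{k-1}$. Since $m(1+\ell)\le z_1(1-\ell)$, Step 1 gives $\psi_{k+1}\le z_1\psi_k$.

**Step 3) Solving the recursion.** Smoothness gives

$$F_0-F_{-1}\le\gamma\|g^0\|\|v^{-1}\|+\ell W_{-1}\le\ell F_0+(1+\ell)W_{-1}.$$

Using $z_2\le z_0$, we obtain

$$\psi_0\le(1-z_2+z_2\ell)F_0+2(1-\ell)W_{-1}\le(1-z_2)\Theta,\qquad\Theta:=\frac32F_0+\frac{\|v^{-1}\|^2}{2L}.$$

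Hence $Y_k\le z_2Y_{k-1}+(1-z_2)(1-\nu)^k\Theta$. Since $\nu\le\ell$, we have $z_2(1+\nu)\le1-\nu$. Induction now gives $Y_k\le2(1-\nu)^k\Theta$, which is (8). ∎

#### 3) Proof of Theorem 1-3

We first show that a PL function cannot be large along a sequence that oscillates almost as it would on the extremal quadratic. The lemma does not refer to (2).

**Lemma 2.** *Let Assumptions 1 and 2 hold with $L=1$. Let $\omega\in(0,\pi/3]$, $\kappa=2-2\cos\omega$ and $T=\lceil2\pi/\omega\rceil$. Let $(x^k)_{k\ge-1}$ have square-summable increments $u^k=x^{k+1}-x^k$. Define*

$$a_k=D_k^++D_k^-,\qquad N_k=\Big\|g^k+\frac{u^k-u^{k-1}}\kappa\Big\|^2+\frac{a_k}\kappa.$$

*Then*

$$\sum_{k\ge0}F_k\lesssim\sum_{k\ge0}\|g^k\|^2+\frac1\mu\Big(\sum_{k\ge0}N_k+T^2\sum_{k=0}^{2T-1}\|u^k\|^2\Big).$$

*Proof.* The numbers $\sqrt\kappa$, $\omega$, $\sin\omega$ and $1/T$ agree up to absolute factors. Put $y(x)=x-\nabla f(x)$, $y^k=y(x^k)$ and $\Delta y^k=y^{k+1}-y^k$. Expanding the squared Lipschitz inequality for $\nabla f$ gives

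$$\|y(x)-y(x')\|^2\le2\langle y(x)-y(x'),x-x'\rangle.\tag{13}$$

Since $a_k=\langle\Delta y^k,u^k\rangle$, this implies $\|\Delta y^k\|^2\le2a_k$. Let $\varepsilon_k=\frac1T\sum_{j=0}^{2T}N_{k+j}$, so that $\sum_k\varepsilon_k\le3\sum_kN_k$. By Cauchy-Schwarz,

$$\|y^{k+j}-y^k\|^2\le4T^2\kappa\,\varepsilon_k\lesssim\varepsilon_k\qquad(0\le j\le2T).\tag{14}$$

**Step 1) Approximation by a sinusoid.** Fix $k$ and put $\xi_j=x^{k+j}-y^k$. Then $\xi_{j+1}-2\cos\omega\,\xi_j+\xi_{j-1}=\kappa s_j$, where

$$s_j=g^{k+j}+\frac{u^{k+j}-u^{k+j-1}}\kappa+y^{k+j}-y^k.$$

By Cauchy-Schwarz and (14), $\sum_{j=1}^{2T}\|s_j\|\lesssim T\sqrt{\varepsilon_k}$. Solving the recursion, we find vectors $P_1,P_2$ with

$$\xi_j=P_1\cos j\omega+P_2\sin j\omega+r_j,\qquad r_j=\frac\kappa{\sin\omega}\sum_{i=1}^j\sin((j-i)\omega)\,s_i.$$

For $0\le j\le2T$, this gives $\|r_j\|\lesssim\sqrt{\varepsilon_k}$ and $\|r_{j+1}-r_j\|\lesssim\sqrt{\varepsilon_k}/T$. The increments of a sinusoid form a sinusoid of the same frequency. Taking $k=t-T$, we conclude that

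$$\|u^{t+j}+u^{t-j}-2\cos(j\omega)u^t\|\lesssim\sqrt{\varepsilon_{t-T}}/T\qquad(t\ge T,\ 0\le j\le T).\tag{15}$$

**Step 2) Pairs of distant iterates.** For $1\le h\le T$, let

$$\Gamma_h=\sum_{k\ge0}\langle y^{k+h}-y^k,x^{k+h}-x^k\rangle=\sum_{k\ge0}\sum_{i,j=0}^{h-1}\langle\Delta y^{k+i},u^{k+j}\rangle.$$

The last series converges absolutely because $\|\Delta y^t\|\le2\|u^t\|$. Group its terms by $t=k+i$. By (15) and $a_t\ge0$, each $t\ge T$ contributes

$$\Big\langle\Delta y^t,\sum_{|j|<h}(h-|j|)u^{t+j}\Big\rangle\lesssim T^2a_t+T\|\Delta y^t\|\sqrt{\varepsilon_{t-T}}\lesssim N_t+\varepsilon_{t-T}.$$

The indices $t<T$ contribute at most $2T\big(\sum_{k=0}^{2T-1}\|u^k\|\big)^2$ in total. Therefore

$$\Gamma_h\lesssim\sum_{k\ge0}N_k+T^2\sum_{k=0}^{2T-1}\|u^k\|^2.\tag{16}$$

**Step 3) The center of the oscillation.** The points $\exp(\mathrm ij\omega)$, $0\le j\le T$, go around the unit circle in steps of at most $\pi/3$. Hence there are weights $w_j\ge0$ with $\sum_jw_j=1$ and $\sum_jw_j\exp(\mathrm ij\omega)=0$. Let $\bar x^k=\sum_jw_jx^{k+j}$. By Step 1, $\bar x^k-y^k=\sum_jw_jr_j$, so

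$$\|\bar x^k-y^k\|^2\lesssim\varepsilon_k,\qquad\|x^k-\bar x^k\|^2\lesssim\|g^k\|^2+\varepsilon_k.$$

By (13),

$$\begin{aligned}\sum_jw_j\|y^{k+j}-y(\bar x^k)\|^2&\le2\sum_jw_j\langle y^{k+j}-y(\bar x^k),x^{k+j}-\bar x^k\rangle\\&=\sum_{i,j}w_iw_j\langle y^{k+j}-y^{k+i},x^{k+j}-x^{k+i}\rangle=:V_k.\end{aligned}$$

All terms of $V_k$ are non-negative, so $\sum_kV_k\le\max_h\Gamma_h$. From $\nabla f(\bar x^k)=\bar x^k-y(\bar x^k)$ and (14), we get $\|\nabla f(\bar x^k)\|^2\lesssim\varepsilon_k+V_k$. Smoothness, the PL inequality at $\bar x^k$, and $\mu\le1$ now give

$$F_k\le f(\bar x^k)-f^\star+\tfrac12\|\nabla f(\bar x^k)\|^2+\|x^k-\bar x^k\|^2\lesssim\frac{\varepsilon_k+V_k}\mu+\|g^k\|^2.$$

Summing over $k$ and using (16) proves the lemma. ∎

We now prove (9). Dividing $f$, $v^k$ and $\eta^k$ by $L$ reduces the claim to $L=1$ and $\gamma=\ell$. We allow a random square-integrable initial state, so that the argument can be started at any iteration.

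Fix $K\ge1$ and let $\mathcal E=2\mathbf E\phi^0/\gamma+KC$. For either choice of $\Lambda$, we claim that

$$\sum_{k=1}^K\mathbf E\phi^k\le c_1\mathcal E/\Lambda\tag{17}$$

with an absolute constant $c_1\ge1$. To prove this, we may set $\eta^k=0$ for $k\ge K$. Summing (5) then gives

$$\sup_k\mathbf E\phi^k\le\frac{\gamma\mathcal E}2,\qquad(B_\star-B)\sum_{k\ge0}\mathbf E\|g^k\|^2+\sum_{k\ge0}\mathbf ES_k\le\mathcal E.\tag{18}$$

It follows that $\sum_k\mathbf E\|\eta^k\|^2\le B_\star\mathcal E/(B_\star-B)$.

**Step 1) The velocity.** By (2) and Young's inequality,

$$\gamma\langle g^k,v^k\rangle\ge\frac{(2-m)W_k-mW_{k-1}}\beta-\gamma\|\eta^k\|^2-\frac{W_k}2.$$

Together with $D_k^+\ge0$ and $\ell\le1$, this yields $H_{k+1}\le H_k-W_k/2+\gamma\|\eta^k\|^2$. Sum this inequality, and use $\mathbf EH_0\le2\gamma\mathcal E$ and $\gamma B_\star\le\beta$ from (4). We obtain

$$\frac1\beta\sum_{k\ge0}\mathbf EW_k\le\frac{6\gamma B_\star\mathcal E}{\beta(B_\star-B)}\le\frac{6\mathcal E}{B_\star-B}\le\frac{6\mathcal E}\Lambda.$$

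**Step 2) The function values.** Since $\phi^k\le2H_k$, it remains to show that $\sum_k\mathbf EF_k\lesssim\mathcal E/\Lambda$. Assumption 2 and (18) bound this sum by $\mathcal E/(2\mu(B_\star-B))$. That suffices if $\Lambda=\mu(B_\star-B)$, or if $B_\star-B\ge(1-B)/2$.

In the remaining case, $\Lambda=\Lambda_\star$, $\gamma\le1/2$, and $m\theta^2=1-B_\star>(1-B)/2$. Thus $\theta>0$ and

$$A:=\frac1{B_\star m\theta^2}=\frac1{B_\star}+\frac1{1-B_\star}\le\frac{2\mu}{\Lambda_\star}.$$

By Step 1, the increments $u^k=-\gamma v^k$ are almost surely square-summable. Apply Lemma 2 to each path with $\kappa=\gamma\beta\theta\le1/2$. By (4), $2q=\beta/\gamma-\beta\ge\beta/(2\gamma)$. Hence $S_k\ge m\|e^k\|^2+a_k/(2\gamma^2)$, and

$$N_k=\frac{\|e^k\|^2}{\theta^2}+\frac{a_k}{\gamma\beta\theta}\le\max\Big\{\frac1{m\theta^2},\frac{2\gamma}{\beta\theta}\Big\}S_k\le2AS_k.$$

For the initial terms, (18) gives $\mathbf E\|u^k\|^2\le(2\gamma\beta/m)\mathbf EH_{k+1}\le4\gamma^2\beta\mathcal E/m$. Therefore

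$$T^2\sum_{k=0}^{2T-1}\mathbf E\|u^k\|^2\lesssim\frac{\gamma^2\beta\,\mathcal E}{m\kappa^{3/2}}=\frac{\sqrt{\gamma/\beta}}{m\theta^{3/2}}\,\mathcal E\le A\mathcal E.$$

Lemma 2 and (18) give $\sum_k\mathbf EF_k\lesssim\mathcal E/(B_\star-B)+A\mathcal E/\mu\lesssim\mathcal E/\Lambda_\star$. This proves (17).

**Step 3) The last iterate.** By (5), $\mathbf E\phi^{k+1}\le\mathbf E\phi^k+\gamma C/2$. Combining this with (17),

$$\mathbf E\phi^K\le\frac{2c_1}{\gamma\Lambda K}\mathbf E\phi^0+\frac{c_1C}\Lambda+\frac{\gamma KC}2.$$

Let $K_0=\lceil4c_1/(\gamma\Lambda)\rceil$. Since $\gamma\Lambda\le1$, we have $\gamma K_0\lesssim1/\Lambda$. Starting the argument at any iteration $k$ gives $\mathbf E\phi^{k+K_0}\le\frac12\mathbf E\phi^k+c_2C/\Lambda$, with $c_2$ absolute. An incomplete block adds at most $\gamma K_0C/2$. Hence $\mathbf E\phi^K\lesssim2^{-\lfloor K/K_0\rfloor}\phi^0+C/\Lambda$ for all $K$. Finally, $F_K\le4\phi^K$. ∎

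### C. Proof of Theorem 2

Identify $\mathbb R^2$ with $\mathbb C$. The sequence $x^k=x^0z^k$, $k\ge-1$, is a run of (2) exactly when

$$g^k+\eta^k=L\tau(z)x^k,\qquad\tau(z)=\frac{1+m-z-m/z}{\ell\beta}.\tag{19}$$

#### 1) Proof of Theorem 2-1

Choose $|z|=1$ with $|z-1|^2=\kappa:=\ell\beta\theta$, and let $\zeta=\tau(z)-1$. Then

$$|\zeta|^2=1-\frac{(1+m)\kappa}{\ell\beta}+\frac{\kappa(\beta^2+m\kappa)}{\ell^2\beta^2}=1-\theta\Big(1+m-\frac\beta\ell\Big)+m\theta^2=B_\star.$$

Since $g^k=Lx^k$, the error $\eta^k=\zeta g^k$ sustains the run $x^0z^k$ for every $x^0$. This proves the claim for $B\ge B_\star$. If $B>B_\star$, replace $z$ by $(1+\epsilon)z$. By continuity, the error remains admissible for small $\epsilon>0$, and the run diverges.

If $B<B_\star$, let $t=B/B_\star$, $G=\sqrt{C/(B_\star-B)}$ and

$$\eta^k=\zeta\big(tg^k+(1-t)Gz^k\big).$$

By convexity, $|\eta^k|^2\le B_\star(t|g^k|^2+(1-t)G^2)=B|g^k|^2+C$. One run under this rule is $x^k=Gz^k/L$. By linearity, its difference from any other run is itself a run, and satisfies Assumption 3 with constants $(t^2B_\star,0)$. By (6), this difference is square-summable, so it tends to zero. ∎

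#### 2) Proof of Theorem 2-2

We may assume $C>0$. Take $f(x)=\mu x^2/2$, $v^{-1}=0$, $\eta^k=-g^k$ and $|g^0|^2=C/(1-B)$. The iterate never moves, and $F_k=C/(2\mu(1-B))$. Part 1 gives a run with $F_k=C/(2L(B_\star-B))$. It remains to construct a run with $F_k\gtrsim C/(\mu B_\star)$, since the largest of the three values is then of order $C/\Lambda_\star$.

**Step 1) A function without critical points.** On $\mathbb C\times\mathbb R$, let $r$ denote the modulus of the first coordinate and $h$ the second coordinate. Fix an angle $\vartheta$ that is a smooth function of $(r-1)^2+h^2$, equal to $\pi/2$ near $0$ and to $0$ on $[1/4,\infty)$. Put

$$U=(r-1)\sin\vartheta+h\cos\vartheta.$$

Rotating $(r-1,h)$ by $\vartheta$ is a diffeomorphism of the plane, whose inverse rotates by $-\vartheta$. Since $U$ is its second coordinate, $U$ has no critical points. Moreover, $U=h$ near the axis and outside a compact set. Hence $U$ is smooth, and there are absolute constants $c_3>0$ and $c_4\ge1$ with

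$$\|\nabla U\|^2\ge c_3,\qquad\|\nabla U\|^2+(1+|U|)\|\nabla^2U\|\le c_4.$$

**Step 2) The objective.** Let $Y=c_3L/(c_4\mu)$. If $Y<1$, then $L\lesssim\mu$, and the run from Part 1 already suffices. Otherwise, for $r_0>0$ define

$$f(x)=\frac{\mu r_0^2}{2c_3}\big(Y+U(x/r_0)\big)^2.$$

Then $f^\star=0$, $\|\nabla f\|^2\ge2\mu f$, and $\|\nabla^2f\|\le\mu c_4Y/c_3=L$. On the circle $\{r=r_0,\ h=0\}$,

$$\nabla f(x)=\frac L{c_4}x,\qquad f(x)=\frac{c_3}{2\mu}\|\nabla f(x)\|^2.$$

**Step 3) The run.** Let $B_\star'$ be the threshold (3) with $L/c_4$ in place of $L$. By Part 1, this circle carries a run with $\|\eta^k\|^2=B_\star'\|g^k\|^2$. Choose $r_0$ so that $\|\eta^k\|^2=C$. Then $F_k=c_3C/(2\mu B_\star')$.

By (4), $B_\star'\le\min\{1,c_4\beta/\ell\}$, while $B_\star=1$ or $B_\star\ge\beta/(2\ell)$. In both cases $B_\star'\le2c_4B_\star$. ∎

### D. Proof of Theorem 3

With $J=\ell(4-\ell)/4$, the definitions give

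$$X^2-Z^2=\rho s^2-(\ell-1)s+J.\tag{20}$$

#### 1) Proof of Theorem 3-1

**Step 1) A frequency inequality.** For $t>0$, consider the following quadratic form in $\xi=(g,v^-)$ and $\xi'=(g^+,v)$:

$$M(\xi,\xi')=\Big|\frac{v-mv^-}\beta-g\Big|^2-b^2|g|^2-t\big(|g+g^+-\ell v|^2-2|g|^2-2|g^+|^2\big).$$

Let $\xi'=z\xi$ with $|z|=1$, and put $s=|z-1|^2/4$. As a Hermitian form in $(g,v)$, $M$ has diagonal entries $1-b^2+4ts$ and $X^2-t\ell^2$. Its off-diagonal entry has squared modulus

$$\Big|\frac{1-m\bar z}\beta-t\ell(1+\bar z)\Big|^2=X^2-4t\ell(1-s)+4t^2\ell^2(1-s).$$

Its determinant is therefore

$$\mathcal D(t,s)=-4\ell^2t^2+t\big(4X^2-4Z^2+\ell^2b^2\big)-b^2X^2.$$

For each $s$, the choice $t=bX/(2\ell)$ gives $\mathcal D=t\big((2X-\ell b)^2-4Z^2\big)\ge0$, because $b\le R(s)$. These choices lie in a compact subinterval of $(0,\infty)$. The function $\mathcal D$ is concave in $t$ and, by (20), convex in $s$. By the minimax theorem, a single $t>0$ makes $\mathcal D(t,s)\ge0$ for all $s\in[0,1]$.

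Since $b\le R(0)\le1$, the first diagonal entry is positive for $s>0$. Thus $M(\xi,z\xi)\ge0$ for $z\ne1$, and by continuity also for $z=1$.

**Step 2) A Lyapunov function.** Let $P$ be the quadratic form supplied by Lemma 3 in the Appendix. Summing over coordinates, set

$$\Phi^k=4tLF_k+\sum_{j=1}^dP(g_j^k,v_j^{k-1}).$$

Lemma 3 and (21) give $\Phi^{k+1}-\Phi^k\le\|\eta^k\|^2-b^2\|g^k\|^2$.

To see that $\Phi^k\ge0$, apply this inequality to the scalar function $Lx^2/2$ with no errors and an arbitrary initial state $(g,v^-)$. The condition $R(1)>0$ means $\ell\beta<2(1+m)$. Both roots of $z^2-(1+m-\ell\beta)z+m$ then lie in the open unit disc, so $\Phi^k$ decreases to zero on this run. Hence $2tg^2+P(g,v^-)\ge0$ for all real $g,v^-$. For general $f$, the bound $4LF_k\ge2\|g^k\|^2$ now gives $\Phi^k\ge0$.

Taking expectations and summing completes the proof, since $\Phi^0\le c_{\ell,\beta}(LF_0+\|v^{-1}\|^2)$. ∎

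#### 2) Proof of Theorem 3-2

Let $\varphi=\pi/N$, $z=\exp(2\mathrm i\varphi)$, $r=(2-\beta)/\beta$ and $w_0=1/\tau(z)$. Direct calculation gives $|\tau(z)|=2X\sin\varphi/\ell$ and

$$w_0-\mathrm i\cot\varphi=\frac{(\ell r/2)\sin\varphi-\mathrm i(X^2-\ell/2)\cos\varphi}{X^2\sin\varphi}.$$

The numerator has modulus $XZ>0$. Define $w=\mathrm i\cot\varphi+(X/Z)(w_0-\mathrm i\cot\varphi)$. Then

$$|w-\mathrm i\cot\varphi|=1/\sin\varphi,\qquad|\tau(z)w-1|=R(s).$$

The hypothesis $X^2\le\ell/\beta$ reads $X^2-\ell/2\le\ell r/2$. It implies $XZ\ge X^2-\ell/2$, and so $\operatorname{Im}w\ge0$. Thus $\lambda=1/w$ satisfies $1-|\lambda|^2=2|\operatorname{Im}\lambda|\cot\varphi$.

Let $\mathcal P$ be the convex hull of the points $(1-\lambda)z^j/2$, and let $\Pi$ be the projection onto it. Put

$$f(x)=L\operatorname{dist}(x,\mathcal P)^2-\frac L2|x|^2.$$

This function is bounded below. Its gradient $L(x-2\Pi x)$ is $L$-Lipschitz, because reflection through a closed convex set is non-expansive. For every integer $j$, we have $|\sin2j\varphi|\le(1-\cos2j\varphi)\cot\varphi$, and therefore

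$$\operatorname{Re}\big[(1+\bar\lambda)(1-\lambda)(z^j-1)\big]=-(1-|\lambda|^2)(1-\cos2j\varphi)+2\operatorname{Im}\lambda\,\sin2j\varphi\le0.$$

This is the optimality condition for $\Pi(z^k)=(1-\lambda)z^k/2$. Hence $\nabla f(z^k)=L\lambda z^k$. By (19), $x^k=z^k$ is a run with $\eta^k=(\tau(z)w-1)g^k$. ∎

#### 3) Proof of Theorem 3-3

As $\beta\to0$, we have $\rho^{-1/2}\sim\beta/2$. Write $s=a\rho^{-1/2}$. Since $J>0$, (20) gives $X^2-Z^2=(1+o(1))(a^2+J)$, uniformly in $s$. In particular $Z<X$ for small $\beta$, and

$$R(s)^2=\frac{4(X^2-Z^2)^2}{\ell^2(X+Z)^2}\ge(1-o(1))\frac\beta{2\ell^2}\cdot\frac{(a^2+J)^2}{a+\rho^{-1/2}}.$$

This is an asymptotic equality if $a$ tends to a positive limit, because then $Z/X\to1$. The minimum of $(a^2+J)^2/a$ is $16J^{3/2}/\sqrt{27}$, attained at $a=\sqrt{J/3}$. Thus $b^2\sim\beta\sqrt{(4-\ell)^3/(27\ell)}$, and Part 1 bounds the threshold from below.

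For the upper bound, choose $N$ so that $\sqrt\rho\,\sin^2(\pi/N)\to\sqrt{J/3}$. Then $R(s)^2\sim b^2$ and $\beta X^2\to\sqrt{\ell(4-\ell)/3}<\ell$. Part 2 therefore applies for small $\beta$. ∎

### E. Proof of Proposition 2

The vector $e^k-\eta^k=(1-\theta)g^k-v^{k-1}$ is determined by the past. Hence $\mathbf E\|e^k\|^2\ge\mathbf E\|\eta^k-\bar\eta^k\|^2$, and

$$\mathbf E\big[\|\eta^k\|^2-m\|e^k\|^2\big]\le\mathbf E\|\bar\eta^k\|^2+\beta\,\mathbf E\|\eta^k-\bar\eta^k\|^2.$$

Use this bound when taking expectations in (5) and (12). The rest of both proofs is unchanged. ∎

## VI. Conclusion

For step-sizes up to $1/L$, we found the exact relative error that the momentum method tolerates and its exact gradient floor. On PL problems, we determined the floor of the last iterate exactly under (7), and up to absolute constants for $\gamma\le1/(2L)$. The lower bounds concern method (2) with constant parameters.

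Two questions remain. The first is the order of the PL floor when $1/2<\gamma L\le1$ and $B>B_\star/2$, where our bounds need not match. The second is the exact threshold for $\gamma L>1$ at a fixed value of $\beta$.

## Appendix: Basic Facts

Under Assumption 1, $0\le D(y,x)\le L\|y-x\|^2$ and $\|\nabla f(x)\|^2\le2L(f(x)-f^\star)$. The function $\frac L2\|x\|^2-f(x)$ is convex with $2L$-Lipschitz gradient, and $D$ is its Bregman divergence. By [22, Theorem 2.1.5],

$$D(y,x)\ge\frac1{4L}\|L(y-x)-\nabla f(y)+\nabla f(x)\|^2.$$

For $(y,x)=(x^{k+1},x^k)$, this rearranges to

$$4L(F_{k+1}-F_k)\le\|g^k+g^{k+1}-\ell v^k\|^2-2\|g^k\|^2-2\|g^{k+1}\|^2.\tag{21}$$

We also use the discrete-time Kalman-Yakubovich-Popov lemma, with state matrix $0$ and input matrix $I$.

**Lemma 3** (special case of [23, Theorem 2]). *Let $M$ be a real quadratic form on $\mathbb R^2\times\mathbb R^2$, extended as a Hermitian form. Suppose that $M(\xi,z\xi)\ge0$ for all $\xi\in\mathbb C^2$ and $|z|=1$. Then there is a real quadratic form $P$ with $P(\xi')-P(\xi)\le M(\xi,\xi')$ for all $\xi,\xi'\in\mathbb R^2$.*
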